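# A tangent-plane proof of the convergence rate of the Lan–Lu–Monteiro variant of Nesterov's method

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we give a short proof of the $\mathcal O(1/k^2)$ convergence theorem of Lan, Lu and Monteiro for their variant of Nesterov's optimal method. The setting is theirs: a convex function with Lipschitz gradient that attains its minimum on a closed convex set, an arbitrary norm, and a differentiable strongly convex prox-function. The proof linearizes a single inequality at the minimizer of its right-hand side, after which the tangent planes of the prox-function telescope. It needs neither the three-point identity for Bregman distances nor the prox inequality derived from it. We also recover the $\mathcal O(1/\epsilon)$ iteration-complexity bound for solvable primal-dual pairs of cone programs with zero duality gap.

**Keywords** Cone programming · accelerated gradient method · Bregman distance · iteration-complexity

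**Mathematics Subject Classification** 65K05 · 90C22 · 90C25

## 1 Introduction

In [10], Nesterov gave an accelerated method, valid in any norm, for the problem

$$\bar f:=\min\{f(u):u\in\mathcal U\},\tag{1}$$

where $\mathcal U$ is a closed convex set and $f$ is convex with Lipschitz gradient. One of its two subproblems accumulates all past gradients. Lan, Lu and Monteiro [8] replaced this subproblem by a Bregman proximal step that uses only the current gradient. Their main theorem [8, Theorem 2] shows that the $\mathcal O(1/k^2)$ rate is preserved. Applied to a least-squares reformulation of cone programming, it yields an $\mathcal O(1/\epsilon)$ iteration-complexity bound.

Several short analyses of this method have since appeared. Tseng [11] covered it in his unified treatment of accelerated methods. Allen-Zhu and Orecchia [1] derived the same algorithm by coupling gradient and mirror steps, and Bansal and Gupta [2] gave a potential-function analysis. Like the original proof, these arguments have two layers. The first is an inequality for the proximal step, obtained from the three-point identity of Chen and Teboulle [4]. The second combines that inequality with an estimate for the gradient step.

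We show that the first layer can be dropped. The right-hand side of the usual estimate for the gradient step is, up to a constant, the function that the proximal step minimizes. A lower bound on a function is also a lower bound on its linearization at a minimizer. Here linearizing changes just one term, and the resulting inequality telescopes as it stands.

Section 2 recalls the smooth reformulation of cone programming. Section 3 states the method, proves the theorem and deduces the complexity bound. Section 4 compares the proof with earlier ones and identifies what is borrowed from them. Section 5 contains final remarks.

### 1.1 Notation

Throughout, $U$ is a finite-dimensional space with an arbitrary norm $\|\cdot\|$ and dual norm $\|\cdot\|^*$. The set $\mathcal U\subseteq U$ is nonempty, closed and convex, and may be unbounded. The *linearization* of a differentiable function $\phi:\mathcal U\to\mathbb R$ at $v\in\mathcal U$ is the affine function

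$$l_\phi(u;v):=\phi(v)+\langle\phi'(v),u-v\rangle .$$

Numbered statements of other papers are cited from their preprint versions.

## 2 The smooth reformulation of cone programming

Let $\mathcal A$ be a linear operator and let $\mathcal L$ be a closed convex cone with dual cone $\mathcal L^*$. Consider the pair

$$\min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in\mathcal L\},\qquad \max\{\langle b,y\rangle:\mathcal A^*y+s=c,\ s\in\mathcal L^*\}.$$

If both problems are solvable and have the same value, the optimal triples $u=(x,y,s)$ are exactly the solutions of

$$\mathcal Ax=b,\qquad \mathcal A^*y+s=c,\qquad \langle c,x\rangle=\langle b,y\rangle,\qquad x\in\mathcal L,\quad s\in\mathcal L^*.$$

As in [8], we regard this as the case $\mathcal C=\{0\}$ of the system

$$\mathcal Eu-e\in\mathcal C,\qquad u\in\mathcal U.\tag{2}$$

Here $\mathcal E$ is a linear map from $U$ to a Euclidean space $(W,|\cdot|)$, $e\in W$, and $\mathcal C\subseteq W$ is a closed convex cone. When (2) is solvable, it is equivalent to (1) with

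$$f(u):=\operatorname{dist}_{\mathcal C}(\mathcal Eu-e)^2,\qquad \bar f=0.\tag{3}$$

We write $\|\mathcal E\|:=\max\{|\mathcal Eu|:\|u\|\le1\}$.

## 3 The first-order method for the smooth formulation

In this section we prove the convergence theorem for the general problem (1) and then specialize it to (3).

Let $f:\mathcal U\to\mathbb R$ be differentiable and suppose that, for some $L\ge0$,

$$l_f(u;v)\le f(u)\le l_f(u;v)+\frac L2\|u-v\|^2,\qquad\forall u,v\in\mathcal U.\tag{4}$$

This holds under the hypothesis of [8], namely that $f$ is convex and $\|f'(u)-f'(v)\|^*\le L\|u-v\|$ on $\mathcal U$. The left inequality is convexity, and the right one follows from $f(u)-l_f(u;v)=\int_0^1\langle f'(v+s(u-v))-f'(v),u-v\rangle\,ds$.

Let the prox-function $h:\mathcal U\to\mathbb R$ be differentiable and strongly convex with modulus $\sigma>0$. This means that its Bregman distance satisfies

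$$d(u;v):=h(u)-l_h(u;v)\ge\frac\sigma2\|u-v\|^2,\qquad\forall u,v\in\mathcal U.\tag{5}$$

With $\alpha_k:=(k+2)/2$ for $k\ge0$, the method reads as follows.

**The Lan–Lu–Monteiro variant:**

0) Choose $u_0^{sd}=u_0^{ag}\in\mathcal U$ and put $k=0$.

1) Form $u_k=(1-\alpha_k^{-1})u_k^{sd}+\alpha_k^{-1}u_k^{ag}$.

2) Choose

$$u_{k+1}^{sd}\in\operatorname{Argmin}\Big\{l_f(u;u_k)+\frac L2\|u-u_k\|^2:u\in\mathcal U\Big\},\tag{6}$$

$$u_{k+1}^{ag}\in\operatorname{Argmin}\Big\{\alpha_k\,l_f(u;u_k)+\frac L\sigma\,d(u;u_k^{ag}):u\in\mathcal U\Big\}.\tag{7}$$

3) Increase $k$ by one and return to step 1.

**end**

The next statement contains [8, Theorem 2]. The slightly better denominator $(k+1)^2$ was obtained in [1].

**Theorem 1** *Assume (4) and (5), and let $\bar u$ be an optimal solution of (1). Then every sequence generated by the variant satisfies*

$$f(u_k^{sd})-\bar f\le\frac{4L\,d(\bar u;u_0^{sd})}{\sigma(k+1)^2}\le\frac{4L\,d(\bar u;u_0^{sd})}{\sigma k(k+2)},\qquad\forall k\ge1.$$

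Apart from the hypotheses, we use only the first-order optimality condition, in the following form. If a differentiable function $\phi$ attains its minimum over $\mathcal U$ at $\hat u$, then

$$\min_{\mathcal U}\phi\le l_\phi(u;\hat u),\qquad\forall u\in\mathcal U.\tag{8}$$

Indeed, the right side minus the left side is $\langle\phi'(\hat u),u-\hat u\rangle$, the limit as $s\downarrow0$ of the nonnegative quotients $[\phi(\hat u+s(u-\hat u))-\phi(\hat u)]/s$.

**Proof of Theorem 1.** Subtracting a constant from $f$, we may assume that $\bar f=0$. Put

$$H:=(L/\sigma)\,h,\qquad l_k:=l_f(\cdot\,;u_k),\qquad t_k:=l_H(\cdot\,;u_k^{ag}),$$

so that $H-t_k=(L/\sigma)\,d(\cdot\,;u_k^{ag})$.

For any $u\in\mathcal U$, the point $v=(1-\alpha_k^{-1})u_k^{sd}+\alpha_k^{-1}u$ is feasible in (6), and $\alpha_k(v-u_k)=u-u_k^{ag}$. Hence

$$\begin{aligned}\alpha_k^2f(u_{k+1}^{sd})&\le\alpha_k^2\,l_k(v)+\frac L2\|u-u_k^{ag}\|^2\\ &\le(\alpha_k^2-\alpha_k)f(u_k^{sd})+\alpha_kl_k(u)+H(u)-t_k(u).\end{aligned}\tag{9}$$

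The first line uses (4) and (6). The second uses (5) and the fact that $l_k$ is an affine minorant of $f$.

By (7), the last expression is minimized over $u\in\mathcal U$ at $u_{k+1}^{ag}$. By (8), it remains an upper bound for $\alpha_k^2f(u_{k+1}^{sd})$ when linearized at that point. All its terms except $H$ are affine, so *linearizing just replaces $H$ by $t_{k+1}$*. Taking $u=\bar u$, where $l_k(\bar u)\le f(\bar u)=0$, we get

$$\alpha_k^2f(u_{k+1}^{sd})\le(\alpha_k^2-\alpha_k)f(u_k^{sd})+t_{k+1}(\bar u)-t_k(\bar u).\tag{10}$$

Now $f\ge0$ and $\alpha_k^2-\alpha_k\le\alpha_{k-1}^2$, where $\alpha_{-1}:=0$. Thus (10) telescopes to

$$\alpha_{k-1}^2f(u_k^{sd})\le t_k(\bar u)-t_0(\bar u)\le H(\bar u)-t_0(\bar u)=\frac L\sigma\,d(\bar u;u_0^{sd}).$$

This is the claim, since $\alpha_{k-1}=(k+1)/2$ for $k\ge1$. ∎

The proof applies unchanged to the more general weights mentioned in [8], namely $\alpha_0=1\le\alpha_k$ with $\alpha_k^2-\alpha_k\le\alpha_{k-1}^2$. The bound is then $L\,d(\bar u;u_0^{sd})/(\sigma\alpha_{k-1}^2)$.

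The complexity bound for cone programming follows.

**Corollary 1** *Let $\bar u$ solve (2), let $h$ satisfy (5), and let $\epsilon>0$. Applied to (3) with $L=2\|\mathcal E\|^2$, the variant finds $u_k^{sd}\in\mathcal U$ with $\operatorname{dist}_{\mathcal C}(\mathcal Eu_k^{sd}-e)\le\epsilon$ within*

$$\left\lceil\frac{2\sqrt2\,\|\mathcal E\|}{\epsilon}\sqrt{\frac{d(\bar u;u_0^{sd})}{\sigma}}\ \right\rceil\tag{11}$$

*iterations.*

**Proof.** By Proposition 1 in the Appendix, (4) holds with this $L$. Theorem 1 therefore gives

$$\operatorname{dist}_{\mathcal C}(\mathcal Eu_k^{sd}-e)^2\le\frac{8\|\mathcal E\|^2d(\bar u;u_0^{sd})}{\sigma(k+1)^2},\qquad\forall k\ge1,$$

which proves the claim when (11) is positive. Otherwise $\mathcal E=0$ or $u_0^{sd}=\bar u$, and the starting point already solves (2). ∎

In [8], the bound (11) is also stated for Nesterov's original method, whose rate is quoted from [10]. For completeness, we note that Nesterov's argument for that rate can be run from (8) and (9) as well. His method replaces (7) by the rule that $u_k^{ag}$ minimizes

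$$\psi_k:=H-t_0+\sum_{i<k}\frac{i+1}2\,l_i$$

over $\mathcal U$. Let $m_k$ be the minimum value, so that $m_0=0$. By (8), $0\le H-t_k\le\psi_k-m_k$. Inequality (9) used neither (7) nor the normalization $\bar f=0$. Multiplying it by $(k+1)/(k+2)\le1$ gives

$$\tfrac{(k+1)(k+2)}4f(u_{k+1}^{sd})\le\tfrac{k(k+1)}4f(u_k^{sd})+\psi_{k+1}(u)-m_k,\qquad\forall u\in\mathcal U.$$

Minimizing over $u$ and summing, we obtain

$$\tfrac{k(k+1)}4f(u_k^{sd})\le m_k\le\psi_k(u)\le\tfrac L\sigma\,d(u;u_0^{sd})+\tfrac{k(k+1)}4f(u),\qquad\forall u\in\mathcal U.$$

This is [8, Theorem 1], and (11) follows as above.

## 4 Comparison with earlier proofs

The shortest earlier proof of Theorem 1 that we know is Tseng's [11, Property 1 and Proposition 1]. Its structure matches that of [8, Lemmas 1 and 2] and is retained in [6, Lemmas 1 and 2]. One first verifies the three-point identity

$$d(u;v)=d(u;w)+d(w;v)+\langle h'(w)-h'(v),u-w\rangle.\tag{12}$$

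Combining it with the optimality condition, one proves the prox inequality: if $\tau$ is convex and $w$ minimizes $\tau+d(\cdot\,;v)$ over $\mathcal U$, then

$$\tau(u)+d(u;v)\ge\tau(w)+d(w;v)+d(u;w),\qquad\forall u\in\mathcal U.\tag{13}$$

One then derives an estimate like (9), inserts the appropriate instance of (13), and rearranges the result into the decrease of a potential. The proofs in [1, Lemmas 4.2 and 4.3] and [2, Section 5.4] likewise pass through an inequality for the mirror step that rests on (12). The duality approach of [5], which treats a closely related method, first establishes a perturbed Fenchel duality theorem.

In Section 3, the work done by (12) and (13) is reduced to the substitution of $t_{k+1}$ for $H$. Nothing stronger is invoked in their place, since (8) is the optimality condition with which the proof of (13) begins. No Bregman identity or difference of gradients has to be manipulated, and no potential has to be chosen in advance.

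The remaining ingredients are not new. The comparison point $v$ is Nesterov's [10], and (9) is the opening estimate in the proof of [8, Lemma 2]. Adding $H(\bar u)$ to both sides of (10) and rearranging recovers the familiar potential inequality. Written with the conjugate of $H$, the quantity $-t_k(\bar u)$ is the Lyapunov function that Nemirovski and Yudin [9] use for mirror descent. The optimality condition for (7) is also the starting point of [7], where it is then converted into three Bregman distances.

The simplification thus lies in the derivation, and the underlying inequalities are the same as before. A measure that counts only how many instances of the hypotheses a proof uses, such as the hypothesis complexity of [3], would not distinguish our proof from Tseng's. What we remove is the identity and the lemma that were used to combine those instances.

## 5 Concluding remarks

The proof has a geometric reading. By (10), the weighted error can grow in one iteration by no more than the rise of the tangent plane $t_k$ at the solution $\bar u$. Tangent planes stay below the graph of $H$. The total rise is therefore at most the initial gap $H(\bar u)-t_0(\bar u)$, which is the constant in the theorem.

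The derivative of $h$ is used only at the points $u_k^{ag}$. The argument therefore also covers prox-functions that are not differentiable on the boundary of $\mathcal U$, provided that $h$ is differentiable at these iterates and (5) holds with $v=u_k^{ag}$.

## Appendix

The following standard fact (compare [8, Propositions 1 and 5]) is needed only for the application to cone programming.

**Proposition 1** *The function $f$ in (3) is differentiable and satisfies (4) with $L=2\|\mathcal E\|^2$.*

**Proof.** Let $w,\tilde w\in W$ have projections $p,\tilde p$ onto $\mathcal C$, and put $r=w-p$ and $\tilde r=\tilde w-\tilde p$. Optimality of $p$ gives $\langle r,\tilde p-p\rangle\le0$, that is, $\langle r,\tilde w-w\rangle\le\langle r,\tilde r-r\rangle$. Hence

$$\begin{aligned}|r|^2+2\langle r,\tilde w-w\rangle&\le|r|^2+2\langle r,\tilde r-r\rangle\le|\tilde r|^2\\&\le|\tilde w-p|^2=|r|^2+2\langle r,\tilde w-w\rangle+|\tilde w-w|^2.\end{aligned}$$

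For $w=\mathcal Ev-e$ and $\tilde w=\mathcal Eu-e$, this yields

$$0\le f(u)-f(v)-2\langle r,\mathcal E(u-v)\rangle\le\|\mathcal E\|^2\|u-v\|^2 .$$

Thus $f'(v)=2\mathcal E^*r$, and (4) holds. ∎
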